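# Recruitment Strategies That Take Half a Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee sends one batch of offers, each accepted independently with a known probability. It wishes to maximize the expected value of its recruits, less a linear penalty for exceeding a target. Kehne, Procaccia and Wang gave a constant-factor approximation algorithm for this problem, with an analysis that rests on eight lemmas and several tail estimates. We give a short proof of their theorem, for the same algorithm and running time, with the explicit factor $1/8$. The proof halves the acceptance probabilities of an optimal solution and then shifts expected reward toward candidates of higher value. It uses no concentration inequality, and it shows that one step of their algorithm, run on all candidates, is already a $1/2$-approximation. The same argument determines the worst-case ratio of a greedy heuristic and leads to a polynomial-time approximation scheme.

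## 1 Introduction

A department that makes all of its offers at once must commit before it knows who will accept. If it is cautious, positions go unfilled. If it is bold, it may end up with more people than it can support.

Kehne, Procaccia and Wang [10] model this decision by giving each candidate a value $x_i$ and an acceptance probability $p_i$. Their central case is the following:

> *Choose whom to make offers to, so as to maximize the expected value of those who accept, net of a charge $\lambda$ for every acceptance beyond a target $M$.*

Their main theorem [10, Theorem 4] states that an algorithm called $\mathrm{OneSidedL}_1^+$ attains a constant fraction of the optimum in time

$$n^{O\left(\frac{1}{p_{\min}^2}\max\left\{1,\ \log\frac{1}{p_{\min}},\ \log\frac{\lambda}{x_{\max}}\right\}\right)}, \tag{1}$$

where $n$ is the number of candidates, $p_{\min}$ the smallest probability, and $x_{\max}$ the largest value.

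The difficulty is that reward and penalty may nearly cancel. The proof in [10] rounds probabilities up, which inflates the penalty and can change the sign of the objective. It must therefore first find a good solution whose penalty is small compared with its reward. This takes a bound on the expected size of the optimum, a downsampling lemma, a tail bound on the penalty, a three-case rounding lemma, and an exhaustive search over solutions too small for concentration.

We move the probabilities down instead. Halving them halves the reward and at least halves the penalty. Half of the objective survives, however closely the two terms cancel.

**Our results.** We prove one structural lemma (Section 3.2). It implies that half of the optimum can be obtained by bucketing candidates according to probability and taking the most valuable few from each bucket (Theorem 1). This is already a constant-factor approximation within the time (1). One more short estimate gives the theorem of [10] for its original algorithm (Theorem 2). The whole proof is in Appendices A.1–A.3 and relies on no outside result.

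We then record two further consequences of the lemma, neither of which is needed for that proof (Section 3.2.2). Choosing greedily by value has worst-case ratio $\Theta(p_{\min})$, which closes a gap left in [10]. The problem also has a polynomial-time approximation scheme (PTAS) whose running time depends on neither $p_{\min}$ nor $\lambda/x_{\max}$.

**Related work.** The model, the search over buckets, and the split into three ranges of values are due to Kehne et al. [10], whose proof is the only earlier one that we know. Epstein and Ma [7] study the same objective under the name *simultaneous offering*. They analyze value-ordered policies through a linear program, and their ratio depends on a lower bound on the values relative to $\lambda$. Cominetti et al. [4] and Ekbatani et al. [6] give approximation schemes for a different one-batch problem, in which a single unit goes to a random acceptor. De [5] treats Bernoulli knapsack with a constraint on the probability of overflow.

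Each step of our argument has a classical source. The scaling step is a case of the sampling inequality for submodular functions of Feige, Mirrokni and Vondrák [8]. Comparing Bernoulli sums by changing two probabilities at a time goes back at least to Hoeffding [9]. Using such moves to reach an integral point is the idea of pipage rounding [1, 2]. The enumeration in our PTAS is adapted from Chekuri and Khanna [3]. What we add is the observation that, after scaling, every move can be made toward the more valuable candidate, so that the rounding ends in a small family of sets known in advance.

## 2 Problem Formulation

There are $n\ge2$ items. Item $i$ has value $x_i$ and probability $p_i\in(0,1]$, and we call $r_i:=p_ix_i$ its *reward*. Let $Z_i\sim\mathrm{Ber}(p_i)$ be independent. For $S\subseteq[n]$ write $|S_Z|:=\sum_{i\in S}Z_i$ and $\mu_S:=\sum_{i\in S}p_i$. Given $\lambda>0$ and a loss function $\rho$, the objective is

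$$U(S):=\sum_{i\in S}r_i-\lambda\,\mathbb E\,\rho(|S_Z|).$$

We let $S^*$ be a maximizer, and we write $\mathrm{OPT}(N):=\max_{S\subseteq N}U(S)$.

The loss of main interest is $L_1^+$, given by $\rho(k)=\max\{k-M,0\}$ for an integer target $M\ge1$. Its square is denoted $L_2^+$. Unless a loss is named, we assume only that $\rho$ is **convex and nondecreasing on $\{0,1,2,\dots\}$, with $\rho(0)=0$**.

Deleting an item of nonpositive value never lowers $U$, so as in [10] we assume that all $x_i>0$. Running times count arithmetic operations. Ties in sorting are broken by any fixed rule.

## 3 Theoretical Results

### 3.1 Warm-Up: Equal Probabilities

If all the probabilities are equal, then the penalty depends only on $|S|$. Some prefix of the items, listed by decreasing value, is therefore optimal.

When the probabilities agree only up to a factor of two, items can no longer be swapped freely. But suppose we first halve the probabilities in $S^*$. Each halved item then fits inside any more valuable item, and we can pour the former into the latter. Pouring preserves the reward while making the number of acceptances smaller on average and more predictable.

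### 3.2 The General Objective

For $t\in(0,1]$, call an ordered list of items a *$t$-chain* if

$$x_i\ge x_j\quad\text{and}\quad r_i\ge t\,r_j\qquad\text{whenever $i$ precedes $j$.}$$

Given a partition of the items into lists, a *prefix set* is a union of one prefix, possibly empty, from each list.

**Lemma 1** (Prefix Lemma). *If the items are partitioned into $t$-chains, then some prefix set $P$ satisfies $U(P)\ge t\cdot U(S^*)$.*

The proof appears in Appendix A.2.

#### 3.2.1 Constant-Factor Approximations

Algorithm 1 is the search over rounded solutions from [10, Algorithm 5, lines 6–12].

---
**Algorithm 1** $\mathrm{BucketSearch}(N)$

1. Group the items of $N$ into buckets according to $\lceil\log_2p_i\rceil$.
2. Sort each bucket by decreasing value.
3. **Return** the prefix set that maximizes $U$.

---

If $i$ precedes $j$ in a bucket, then $x_i\ge x_j$ and $p_i\ge p_j/2$, so every bucket is a $\frac12$-chain. There are $b\le1+\log_2(1/p_{\min})$ buckets and at most $(n+1)^b$ prefix sets, each of which can be evaluated in time $O(n^2)$ (Appendix A.1). Lemma 1, applied to the items of $N$, thus gives the following.

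**Theorem 1.** *For every $N\subseteq[n]$, $\mathrm{BucketSearch}(N)$ returns a set $S$ with $U(S)\ge\frac12\mathrm{OPT}(N)$ in time $n^{O(1+\log(1/p_{\min}))}$.*

Taking $N=[n]$ gives a constant-factor approximation well within the time (1), with no condition on the values. The theorem of [10] concerns a particular algorithm, however, so we prove it for that algorithm too. We restate it with its subroutines written out. Here $p_{\min}$ and $x_{\max}$ refer to the whole instance, $c>0$ is a universal constant, and

$$\tau:=\frac{c}{p_{\min}^2}\max\left\{1,\ \log\frac1{p_{\min}},\ \log\frac{\lambda}{x_{\max}}\right\}.$$

---
**Algorithm 2** $\mathrm{OneSidedL}_1^+$ [10, Algorithms 2, 5 and 6]

1. Let $N_L:=\{i:x_i\le(1-p_{\min}/4)\lambda\}$ and $N_H:=\{i:x_i\ge\lambda\}$. Let $N_M$ contain the remaining items.
2. Let $S_L$ be the best among $\mathrm{BucketSearch}(N_L)$ and all subsets of $N_L$ of size at most $\tau$.
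3. Choose $S_M\subseteq N_M$ by the first rule that applies:
   - (a) if $|N_M|\le36/p_{\min}^2$, take the best subset;
   - (b) if $\mu_{N_M}\ge M$, take any subset with $M\le\mu_{S_M}<M+1$;
   - (c) otherwise, take any subset with $\mu_{N_M}/3\le\mu_{S_M}\le\mu_{N_M}/2$.
4. **Return** the best of $S_L$, $S_M$ and $N_H$.

---

**Theorem 2** (Theorem 4 of [10], with an explicit constant). *For $\rho=L_1^+$, Algorithm 2 returns a set $S$ with $U(S)\ge\frac18U(S^*)$, and its running time is bounded by (1).*

The proof appears in Appendix A.3. The three groups cost factors of $2$, $5$ and $1$, and these add up. The subsets of size at most $\tau$ play no part in the guarantee.

#### 3.2.2 Further Consequences

Other partitions into chains give other results. The heuristic XGreedy adds items by decreasing value, and stops when the next item would strictly lower $U$. For $\rho=L_1^+$, Kehne et al. [10, Theorem 3(c)] show that its worst-case ratio is $O(p_{\min})$, and that it is $\Omega(p_{\min}^2)$ if $x_{\max}/\lambda$ is at most a constant smaller than one. Using a single chain shows that their upper bound is tight.

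**Proposition 1.** *XGreedy returns a set $S$ with $U(S)\ge p_{\min}\cdot U(S^*)$.*

Bucketing by reward removes $p_{\min}$ from the running time.

**Theorem 3.** *Let $\rho\in\{L_1^+,L_2^+\}$ and $\epsilon\in(0,\frac14)$. A set $S$ with $U(S)\ge(1-4\epsilon)U(S^*)$ can be found in time $(n/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$.*

These two results are proved in Appendices A.4 and A.5.

## 4 Discussion

For a committee, Theorem 1 has a simple reading. It is enough to sort candidates into coarse yield classes, rank each class by merit, and optimize one cutoff per class. Candidates whose value is close to the cost of overshooting need no special treatment.

The argument does need a one-sided loss. Scaling uses $\rho(0)=0$, and pouring uses monotonicity. Under a two-sided loss the optimum can be negative, and additive guarantees such as [10, Theorem 1] are the appropriate goal. We leave open whether the running time in Theorem 3 can be made polynomial in $1/\epsilon$.

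## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3), 2004.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[3] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35(3), 2005.

[4] R. Cominetti, J. R. Correa, T. Rothvoß, and J. San Martín. Optimal selection of customers for a last-minute offer. *Operations Research*, 58(4), 2010.

[5] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018. arXiv:1712.00918.

[6] F. Ekbatani, R. Niazadeh, S. Penumatsa, et al. Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms. arXiv:2603.21533, 2026.

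[7] B. Epstein and W. Ma. Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 72(5), 2024. arXiv:2210.04059.

[8] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[9] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3), 1956.

[10] G. Kehne, A. D. Procaccia, and J. Wang. Recruitment strategies that take a chance. In *NeurIPS*, 2022.

## A Proofs

### A.1 Preliminaries

We use two elementary facts, both also noted in [10].

First, the distribution of $|S_Z|$ is given by the coefficients of $\prod_{i\in S}(1-p_i+p_iz)$. Multiplying out this product evaluates $U(S)$ in time $O(n^2)$.

Second, by convexity, $\rho(k+m)-\rho(k)$ is nondecreasing in $k$ for every $m\ge0$. Applying this to each realization of $Z$ shows that $U$ is submodular:

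$$U(S\cup T)-U(S)\ \ge\ U(S'\cup T)-U(S')\qquad\text{if } S\subseteq S' \text{ and } T\cap S'=\emptyset. \tag{2}$$

Since $U(\emptyset)=0$, the case $S=\emptyset$ shows that $U$ is subadditive on disjoint sets.

### A.2 Proof of Lemma 1

We allow item $i$ to be selected in part, with reward $a_i\in[0,r_i]$. Let $Y_i$ be independent Bernoulli variables with means $y_i:=a_i/x_i\in[0,p_i]$, and define

$$F(a):=\sum_ia_i-\lambda\,\mathbb E\,\rho\Big(\sum_iY_i\Big).$$

Call item $i$ *full* if $a_i=r_i$ and *empty* if $a_i=0$. If the items of $S$ are full and all others are empty, then $F(a)=U(S)$.

**Scaling.** Start from $a_i=t\,r_i$ for $i\in S^*$ and $a_i=0$ otherwise. This amounts to keeping each acceptance in $S^*$ independently with probability $t$. If $K$ out of $k\ge1$ acceptances are kept, then convexity and $\rho(0)=0$ give $\rho(K)\le\frac Kk\rho(k)$, and the right side has conditional mean $t\rho(k)$. If $k=0$, there is no loss. So the penalty is at most $t$ times that of $S^*$, while the reward is exactly $t$ times that of $S^*$. Hence $F(a)\ge t\cdot U(S^*)$.

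**Pouring.** Visit the items of each chain in order. During the visit to $i$, take each later item $j$ of the chain in turn, and move the amount

$$\delta:=\min\{a_j,\ r_i-a_i\}$$

from $a_j$ to $a_i$. A move preserves the total reward. We claim that it does not raise the penalty.

Let $W$ be the sum of all the $Y$'s other than $Y_i$ and $Y_j$. By independence,

$$
\begin{aligned}
\mathbb E\,\rho(W+Y_i+Y_j)=\mathbb E\,\rho(W)&+(y_i+y_j)\cdot\mathbb E\big[\rho(W+1)-\rho(W)\big]\\
&+y_iy_j\cdot\mathbb E\big[\rho(W+2)-2\rho(W+1)+\rho(W)\big].
\end{aligned}
$$

Both brackets are nonnegative, because $\rho$ is nondecreasing and convex. It therefore suffices to check that neither $y_i+y_j$ nor $y_iy_j$ grows.

- The sum changes by $\delta/x_i-\delta/x_j\le0$, since $x_i\ge x_j$.
- Item $j$ has not been visited, so it has received nothing, and $a_j\le t\,r_j\le r_i$. Hence $a_i+\delta=\min\{a_i+a_j,\ r_i\}\ge a_j$. The product thus changes by $\delta(a_j-a_i-\delta)/(x_ix_j)\le0$.

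This proves the claim, so $F$ never decreases.

**Rounding.** After the visit to $i$, either $i$ is full or every later item of its chain is empty, and later visits preserve this. In the end, each chain consists of full items, then at most one partial item, then empty items. Since $F$ is affine in each coordinate, we can make the partial items full or empty, one at a time, without decreasing $F$. The full items now form a prefix set $P$ with $U(P)\ge t\cdot U(S^*)$. $\square$

### A.3 Proof of Theorem 2

Since $\max\{k-M,0\}=k-\min\{k,M\}$, the objective can be written as

$$U(S)=\lambda\,\mathbb E\min\{|S_Z|,M\}+\sum_{i\in S}p_i(x_i-\lambda). \tag{3}$$

**Low-value items.** Theorem 1 gives $\mathrm{OPT}(N_L)\le2U(S_L)$.

**High-value items.** On subsets of $N_H$, both terms of (3) are nondecreasing in $S$. Hence $\mathrm{OPT}(N_H)=U(N_H)$.

**Medium-value items.** We show that $\mathrm{OPT}(N_M)\le5U(S_M)$. This is immediate under rule (a), so suppose that rule (b) or (c) applies. Then $\mu_{N_M}\ge36$, and the interval prescribed for $\mu_{S_M}$ has length at least one. A valid set is therefore found by adding items until the lower endpoint is reached. Under either rule, every valid set satisfies

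$$\tfrac13\min\{\mu_{N_M},M\}\ \le\ \mu_{S_M}\ \le\ 2M. \tag{4}$$

Bernoulli's inequality gives the standard bound $\min\{k,M\}\ge M\big(1-(1-1/M)^k\big)$, with the convention $0^0=1$. By independence,

$$\mathbb E\,(1-1/M)^{|S_Z|}=\prod_{i\in S}(1-p_i/M)\le e^{-\mu_S/M}.$$

Items of $N_M$ have $-\lambda/4\le x_i-\lambda\le0$. Hence (3) gives, for all $S\subseteq N_M$,

$$\lambda M\,g(\mu_S/M)\ \le\ U(S)\ \le\ \lambda\min\{\mu_{N_M},M\},\qquad\text{where } g(s):=1-e^{-s}-\frac s4. \tag{5}$$

The function $g$ is concave, with $g(0)=0$, $g(1/3)=0.2001\ldots$ and $g(2)=0.3646\ldots$. It follows that $g(s)\ge\frac15\min\{3s,1\}$ on $[0,2]$. By (4) and (5),

$$U(S_M)\ \ge\ \frac\lambda5\min\{3\mu_{S_M},M\}\ \ge\ \frac\lambda5\min\{\mu_{N_M},M\}\ \ge\ \frac15\mathrm{OPT}(N_M).$$

**Combining the groups.** Split $S^*$ among the three groups. By subadditivity, the returned set $S$ satisfies

$$U(S^*)\le\mathrm{OPT}(N_L)+\mathrm{OPT}(N_M)+\mathrm{OPT}(N_H)\le2U(S_L)+5U(S_M)+U(N_H)\le8U(S).$$

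**Runtime.** Step 2 evaluates at most $(n+1)^{1+\log_2(1/p_{\min})}+(n+1)^\tau$ sets, and step 3 evaluates at most $2^{36/p_{\min}^2}$. Each evaluation takes time $O(n^2)$. The total is $n^{O(\tau)}$, which is (1). $\square$

### A.4 Proof of Proposition 1

Index the items by decreasing value. For $i<j$ we have $r_i\ge p_{\min}x_i\ge p_{\min}r_j$, so the whole list is a $p_{\min}$-chain. By Lemma 1, it suffices to show that XGreedy finds a best prefix.

Adding item $i$ to $S=[i-1]$ changes $U$ by

$$p_i\Big(x_i-\lambda\,\mathbb E\big[\rho(|S_Z|+1)-\rho(|S_Z|)\big]\Big).$$

By the ordering and by convexity, the expression in parentheses is nonincreasing in $i$. The changes are therefore nonnegative until XGreedy stops, and negative from then on. $\square$

### A.5 Proof of Theorem 3

Let $r:=\max_ir_i$. A single item incurs no penalty, so $r\le U(S^*)\le nr$.

**Forming the chains.** Discard the items with $r_i<\epsilon r/n$. This lowers the optimum by at most $\epsilon r\le\epsilon U(S^*)$. Let $L:=\lceil\epsilon^{-1}\ln(n/\epsilon)\rceil$. For $\ell\in[L]$, let chain $\ell$ list the remaining items with $(1-\epsilon)^\ell r<r_i\le(1-\epsilon)^{\ell-1}r$ by decreasing value. These are $(1-\epsilon)$-chains, and they partition the remaining items. By Lemma 1, a best prefix set $P=P_1\cup\dots\cup P_L$ satisfies $U(P)\ge(1-\epsilon)^2U(S^*)$.

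**The algorithm.** Try every $h\in[n]$ and every vector of nonnegative integers $(k_1,\dots,k_L)$ with sum at most $L/\epsilon$. In each trial, set $\eta:=\epsilon hr/L$ and start from the empty set. For $\ell=1,\dots,L$, add the shortest prefix of chain $\ell$ that raises $U$ by at least $k_\ell\eta$, abandoning the trial if there is none. Return the best set found.

**A successful trial.** Let $u_\ell$ be the gain from adding $P_\ell$ to $P_1\cup\dots\cup P_{\ell-1}$, so that $\sum_\ell u_\ell=U(P)$. By (2) and the choice of $P$, we have $u_\ell\ge U(P)-U(P\setminus P_\ell)\ge0$.

Take $h:=\lceil U(S^*)/r\rceil$ and $k_\ell:=\lfloor u_\ell/\eta\rfloor$. Then $U(S^*)\le hr\le2U(S^*)$ and $\sum_\ell k_\ell\le U(P)/\eta\le L/\epsilon$, so this trial is run.

Suppose inductively that the set built before step $\ell$ lies within $P_1\cup\dots\cup P_{\ell-1}$. By (2), adding $P_\ell$ to it would gain at least $u_\ell\ge k_\ell\eta$. So step $\ell$ succeeds and adds a subset of $P_\ell$, which continues the induction. The final set has objective at least

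$$\sum_\ell k_\ell\eta\ \ge\ U(P)-L\eta\ \ge\ \big((1-\epsilon)^2-2\epsilon\big)U(S^*)\ \ge\ (1-4\epsilon)U(S^*).$$

**Runtime.** Each trial takes time polynomial in $n$ and $L$. The number of trials is

$$n\binom{L+\lfloor L/\epsilon\rfloor}{L}\le n\big(e(1+1/\epsilon)\big)^L=(n/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}.\qquad\square$$
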